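# A SHARP GROWTH CONDITION ON EXTRAPOLATED LANDWEBER STEPS FOR THE SPLIT FEASIBILITY WITH THREE OR MORE AFFINE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much extrapolation the block-iterative Landweber schemes can tolerate if they are to converge strongly without a steepest-descent term, bounded regularity or closed ranges. Suppose that the steps are bounded away from zero, do not exceed the full extrapolated step, and are at most $M_k$ in the $k$th sweep, where $\{M_k\}$ is non-decreasing. If $\sum 1/(k\sqrt{M_k})=\infty$, the schemes converge strongly for every consistent problem given by metric projections onto closed affine sets. If the series converges, we construct three linear equations for which the fully extrapolated cyclic method obeys the bounds $M_k$ and converges only weakly. Hence, for three or more linear equations, the truncation level of the projective Landweber–Kaczmarz method may grow like $(\log k)^2$, but not like $(\log k)^{2+\varepsilon}$. Necessity for two equations is left open.

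**Keywords:** extrapolated Landweber operator, Kaczmarz method, strong convergence, counterexample.

## 1 Introduction

All Hilbert spaces below are real, and $P_Q$ is the metric projection onto a closed convex set $Q$. A positive operator is a bounded self-adjoint operator with non-negative spectrum.

Given non-zero bounded linear operators $A_j:\mathcal H_0\to\mathcal H_j$ and closed convex sets $Q_j\subseteq\mathcal H_j$, we look for a point

$$p\in\mathcal H_0:\quad A_jp\in Q_j,\quad j=1,\dots,q, \tag{1}$$

and we assume that one exists. Input constraints are included by taking $A_j=I$. Put $r_j(x)=(I-P_{Q_j})A_jx$. When $r_j(x)\ne0$, the extrapolated Landweber operator [3, 13] sends $x$ to $x-\alpha A_j^*r_j(x)$, where

$$\|A_j\|^{-2}\le\alpha\le\bar\alpha_j(x):=\frac{\|r_j(x)\|^2}{\|A_j^*r_j(x)\|^2}. \tag{2}$$

We call $\bar\alpha_j(x)$ the *full step*.

Anh [1] combines such operators into block-iterative sweeps $x^k\mapsto x^{k,s}$ and follows each sweep by a steepest-descent step, in the simplest case $x^{k+1}=(1-t_k)x^{k,s}$. The point of that work is to obtain strong convergence without the regularity and closed range hypotheses used, for instance, in [4]. For general convex sets the additional step cannot be omitted, by Hundal's example [8]. For linear equations it is unnecessary as long as the steps are bounded [6]. We ask how much extrapolation makes it necessary.

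The closest results that we know, which also cover nonlinear equations, require bounded steps. De Cezaro et al. [5] use bounded steps in a steepest-descent-Kaczmarz method. Leitão and Svaiter [11] prove strong convergence of the projective Landweber–Kaczmarz method after truncating its steps at a constant. For linear equations, we show that this constant can be replaced by any positive non-decreasing sequence such that

$$\sum_{k\ge1}\frac1{k\sqrt{M_k}}=\infty. \tag{3}$$

Our main result is that (3) is also necessary when $q\ge3$.

Condition (3) has a counterpart for the weak greedy algorithm with weakness parameters $M_k^{-1/2}$. There it is sufficient by Temlyakov [15], and necessary for monotone parameters by Livshitz and Temlyakov [12]. Our sufficiency proof adapts the idea of [15] and the small-residual argument of [7]. The counterexample of [12] may choose from an infinite dictionary at every step. Here there are only three fixed operators, their order is cyclic, and the steps are dictated by the iterates. Like the divergent products of projections in [9, 10], our orbit moves along an orthonormal sequence with a summable loss of norm. Those constructions choose the order freely and use contractions, whereas our linear maps $I-\alpha A_j^*A_j$ have unbounded norms.

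Section 2 contains three lemmas. Section 3 proves the convergence theorem and constructs the example. Section 4 applies both to the truncated method.

## 2 Preliminaries and useful lemmas

We begin with an energy estimate.

**Lemma 2.1** *Let $0\le\Phi\le I$, let $m\ge1$ be an integer and put $\Psi=m\Phi$. Suppose that $\langle d,z\rangle^2\le\gamma\langle\Psi z,z\rangle$ for all $z$, where $\gamma\ge0$. Then, for all $x,u$,*

$$\|(I-\Phi)^mx-u\|^2\le\|x-u-d\|^2+\gamma+2\langle\Psi u,u\rangle,$$

$$\|(I-\Phi)^{m'}x-u\|\le\|x-u\|+\langle\Psi u,u\rangle^{1/2}\quad(0\le m'\le m).$$

**Proof** The hypothesis gives $d=\Psi^{1/2}d_0$ with $\|d_0\|^2\le\gamma$. On $[0,m]$ put $f(\psi)=(1-\psi/m)^m$ and $g(\psi)=(1-f(\psi))/\sqrt{2\psi}$, with $g(0)=0$. Then

$$f(\Psi)x-u=f(\Psi)(x-u-d)+f(\Psi)\Psi^{1/2}d_0-g(\Psi)(2\Psi)^{1/2}u .$$

Since $\max\{0,1-\psi\}\le f\le e^{-\psi}$, both $\psi f^2$ and $g^2$ are at most $(1-f^2)/2$. Thus the row operator $[f(\Psi),f(\Psi)\Psi^{1/2},g(\Psi)]$ has norm at most 1, which gives the first inequality. The second follows from $(1-(1-\psi/m)^{m'})^2\le\psi$. ∎

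For an integer $b\ge1$, write each $t\in\{1,\dots,b^2\}$ as $t=t_1b+t_2$ with $0\le t_1<b$ and $1\le t_2\le b$. Put

$$\varphi_t=\frac{\pi t}{2b^2},\qquad(\lambda_1(t),\lambda_2(t),\lambda_3(t))=(t_1,\ t_2,\ 2b-t_1-t_2). \tag{4}$$

**Lemma 2.2** *There are vectors $a_{c,t},a'_{c,t}$ $(c=1,2,3)$ in a Hilbert space, with norms bounded by an absolute constant, such that*

$$\sin(\varphi_{t'}-\varphi_t)=\sum_{c=1}^3\langle a_{c,t},a'_{c,t'}\rangle,\qquad\langle a_{c,t},a'_{c,t'}\rangle=0\ \text{ if }\lambda_c(t')\le\lambda_c(t).$$

**Proof** The half-planes $\{\delta_1>0\}$, $\{\delta_2>0\}$ and $\{\delta_1+\delta_2<0\}$ cover $\mathbb R^2\setminus\{0\}$. Take a subordinate smooth partition of unity $\chi_1,\chi_2,\chi_3$, homogeneous of degree zero. Take also a real $\psi\in C_c^\infty(\mathbb R^2\setminus\{0\})$ with $\sum_{r\ge0}\psi(2^r\delta)=1$ for $0<|\delta|\le2$. Define

$$f_c(\delta)=\sum_{r\ge0}\sin\Big(\frac\pi2\Big(\delta_1+\frac{\delta_2}b\Big)\Big)\chi_c(\delta)\psi(2^r\delta),\qquad f_c(0)=0.$$

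After the substitution $\delta\mapsto2^{-r}\delta$, the $r$th term is supported in a fixed compact set and has $C^3$-norm $O(2^{-r})$, uniformly in $b$. Dilation preserves the $L^1$-norm of the Fourier transform. Hence $f_c(\delta)=\int e^{\mathrm i\xi\cdot\delta}h_c(\xi)\,d\xi$ with $\|h_c\|_{L^1}=O(1)$.

In the complex space $L^2(\mathbb R^2)$, regarded as a real Hilbert space, put

$$a_{c,t}=e^{\mathrm i\xi\cdot(t_1,t_2)/b}|h_c|^{1/2},\qquad a'_{c,t}=a_{c,t}\operatorname{sgn}h_c .$$

Then $\langle a_{c,t},a'_{c,t'}\rangle=f_c\big((t_1'-t_1,t_2'-t_2)/b\big)$, and both assertions follow. ∎

The next lemma turns a very accurate orbit with prescribed steps into an exact orbit whose steps are the full ones. Operator indices are read modulo 3.

**Lemma 2.3** *Let $B_1,B_2,B_3$ be positive operators on $\mathcal H$. For $n\ge n_0\ge100$ let $\alpha_n\ge1$ and*

$$y_{n+1}=y_n-\alpha_nB_ny_n+\varepsilon_n,\qquad\beta_n:=\alpha_n\langle B_ny_n,y_n\rangle .$$

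*Assume that, for all $n,m\ge n_0$,*

$$\beta_n\ge\max\{n^{-2},4\|y_n-y_{n+1}\|^2\},\quad\|\varepsilon_n\|\le n^{-10},\quad|\langle\varepsilon_n,y_m\rangle|\le\max\{n,m\}^{-10}. \tag{5}$$

*Then there are $z_n\to0$ in $\ell^2$ and bounded operators $A_1,A_2,A_3$ from $\mathcal H\oplus\ell^2$ into Hilbert spaces such that $X_n=(y_n,z_n)$ satisfies*

$$X_{n+1}=X_n-\alpha_nA_n^*A_nX_n,\qquad\alpha_n=\frac{\|A_nX_n\|^2}{\|A_n^*A_nX_n\|^2}.$$

**Proof** Put $d_n=y_n-y_{n+1}$ and $f_n=\langle d_n,y_{n+1}\rangle$. By (5), $\beta_n/2\le f_n\le2\beta_n$. Also $\sum f_n<\infty$, because $2f_n\le\|y_n\|^2-\|y_{n+1}\|^2$. With $\kappa=1/100$, define $\gamma_n>0$ by

$$\gamma_{n_0}=1,\qquad\gamma_{n+1}^2=f_n+\kappa\gamma_n^2 .$$

Then $\gamma_n\to0$ and $\gamma_n^2\ge n^{-2}/2$. Comparing $B_n^{1/2}y_n$ with $B_n^{1/2}y_{n-3}$, we get $\beta_n/\alpha_n\le C(\beta_{n-1}+\beta_{n-2}+\beta_{n-3})$. After enlarging the constant $C$, also to cover the first three indices, this gives

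$$\gamma_{n+1}^2\le C\alpha_n\gamma_n^2 . \tag{6}$$

Define a symmetric matrix $Z$ by

$$Z_{n,n}=\gamma_n^2,\qquad Z_{n+1,n}=\kappa\gamma_n^2,\qquad Z_{n+1,m}=-\langle\varepsilon_n,y_m\rangle\quad(m\equiv n\ (\mathrm{mod}\ 3),\ m\ne n),$$

all remaining entries being zero. No unordered pair of indices is assigned twice.

The matrix $(Z_{n,m}/(\gamma_n\gamma_m))$ is the identity plus two terms. The first is tridiagonal and has norm at most $2\sqrt\kappa$. The second has Hilbert–Schmidt norm less than $1/4$, by (5). So the matrix lies between $I/2$ and $3I/2$, and $Z$ is the Gram matrix of linearly independent vectors $z_n\in\ell^2$. For $m\equiv n\pmod 3$, the definitions give

$$\langle X_n-X_{n+1},X_{n+1}\rangle=0,\qquad\langle X_n-X_{n+1},X_m\rangle=\alpha_n\langle B_ny_n,y_m\rangle+g_n\delta_{nm}, \tag{7}$$

where $g_n=(1-\kappa)\gamma_n^2-\langle\varepsilon_n,y_n\rangle\ge\gamma_n^2/2$.

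Fix $j$. On $V=\operatorname{span}\{X_n:n\equiv j\}$ define $GX_n=(X_n-X_{n+1})/\alpha_n$. By (7), $G$ is symmetric. For $v=\sum t_nX_n\in V$ and $y=\sum t_ny_n$,

$$\langle Gv,v\rangle\ge\langle B_jy,y\rangle+\frac12\sum\frac{t_n^2\gamma_n^2}{\alpha_n},$$

$$\|Gv\|^2\le2\|B_jy\|^2+2\Big\|\sum\frac{t_n\varepsilon_n}{\alpha_n}\Big\|^2+\frac32\sum\frac{t_n^2(\gamma_n^2+\gamma_{n+1}^2)}{\alpha_n^2}.$$

Since $\sum\|\varepsilon_n\|^2/\gamma_n^2<\infty$, the Cauchy–Schwarz inequality and (6) yield $\|Gv\|^2\le C\langle Gv,v\rangle$.

We finish with a standard extension argument (cf. [14]). Let $\mathcal H_j$ be the completion of $V$ for the inner product $\langle G\cdot,\cdot\rangle$. Then $G$ extends to a bounded map $\mathcal H_j\to\mathcal H\oplus\ell^2$. Its adjoint $A_j$ satisfies $A_jv=v$ and $A_j^*A_jv=Gv$ for $v\in V$. This proves the recursion, and the first identity in (7) gives the formula for $\alpha_n$. ∎

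## 3 Main results

We consider the sweeps of [1] with metric projections and without the steepest-descent step.

**Block-iterative schemes.** Fix an integer $s\ge1$, numbers $\theta,\underline\alpha>0$ and a point $x^0$. The $k$th sweep leads from $x^k$ to $x^{k+1}$ by at most $s$ block steps

$$y\mapsto y-\sum_{j\in J}\theta_j\alpha_jA_j^*r_j(y),\qquad\theta_j\ge\theta,\quad\sum_{j\in J}\theta_j=1. \tag{8}$$

Here $\underline\alpha\le\alpha_j\le\bar\alpha_j(y)$ if $r_j(y)\neq0$, and $\alpha_j=\underline\alpha$ otherwise. Blocks, weights and steps may vary, but the blocks of each sweep cover $\{1,\dots,q\}$. Products of operators correspond to one-element blocks. Let $a_k$ be the largest step of the $k$th sweep.

Throughout, $\{M_k\}_{k\ge0}$ is positive and non-decreasing.

### 3.1 Sufficiency

**Theorem 3.1** *Suppose that (1) has a solution $p$ such that each $Q_j$ is symmetric about $A_jp$. This holds, in particular, when all $Q_j$ are affine. If (3) holds and $a_0+\dots+a_{k-1}\le kM_k$ for all $k\ge1$, then $\{x^k\}$ converges strongly to a solution.*

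**Proof** After a translation, $p=0$ and $Q_j=-Q_j$. Since $\pm P_{Q_j}A_jz\in Q_j$, we have $|\langle r_j(y),P_{Q_j}A_jz\rangle|\le\langle r_j(y),P_{Q_j}A_jy\rangle$. Consequently,

$$\|r_j(y)\|^2\le\langle r_j(y),A_jy\rangle,\qquad|\langle r_j(y),A_jz\rangle|\le\langle r_j(y),A_jy\rangle+\|r_j(y)\|\|r_j(z)\|. \tag{9}$$

Write (8) as $y\mapsto y-d$. By convexity, (2) and (9),

$$\|d\|^2\le\sum\theta_j\alpha_j\|r_j(y)\|^2\le\langle d,y\rangle\le\|y\|^2-\|y-d\|^2 .$$

Let $\Delta_k=\|x^k\|^2-\|x^{k+1}\|^2$, so that $\Delta_k\ge0$ and $\sum\Delta_k<\infty$. All points of the $k$th sweep lie within $\sqrt{s\Delta_k}$ of $x^k$. Each $r_j$ is Lipschitz and is used in the sweep, so $\|r_j(x^k)\|\le C\sqrt{\Delta_k}$. By (9), for $1\le n<m$,

$$|\langle x^n-x^m,x^m\rangle|\le\sum_{k\ge n}\Delta_k+C\omega_m,\qquad\omega_m:=\sqrt{\Delta_m}\sum_{k=1}^{m-1}\sqrt{a_k\Delta_k}.$$

It follows that

$$\|x^n-x^m\|^2\le3\sum_{k\ge n}\Delta_k+2C\omega_m . \tag{10}$$

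Put $\ell_i=\sum_{2^i\le k<2^{i+1}}\Delta_k$, and choose $m_i\in[2^i,2^{i+1})$ with $\Delta_{m_i}\le2^{-i}\ell_i$. The Cauchy–Schwarz inequality on each dyadic block gives

$$\omega_{m_i}\le\sqrt{2M_{2^{i+1}}}\sum_{l\le i}2^{-(i-l)/2}\sqrt{\ell_l\ell_i}.$$

Hence $\sum_i\omega_{m_i}M_{2^{i+1}}^{-1/2}<\infty$. By (3), $\sum_iM_{2^{i+1}}^{-1/2}=\infty$, so $\liminf\omega_m=0$. Comparing two late iterates with a still later $x^m$ for which $\omega_m$ is small, we see from (10) that $\{x^k\}$ is a Cauchy sequence. Its limit solves (1), because $r_j(x^k)\to0$. ∎

### 3.2 The construction

Assume now that (3) fails and that $M_0\ge1$. The orbit will turn from $e_i$ to $e_{i+1}$ during a stage of about $2^i$ sweeps. Many operators are needed to steer it. We place all of them inside three operators and select among them by the frequency at which the steps alternate, much as in a switched-capacitor circuit.

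Let $b_i$ be the largest power of two not exceeding $\min\{i^{3/4},M_{2^i}^{1/4}\}$. Put

$$K_i=b_i^2,\qquad N_i=b_i^4,\qquad\mu_i=2^{-i}/K_i,\qquad\Lambda=2^{2000}.$$

The sequence $\{b_i\}$ is non-decreasing, and

$$N_i\le\min\{i^3,M_{2^i}\},\qquad\sum_iK_i^{-1}<\infty. \tag{11}$$

We use only indices $i\ge i_0$, where $i_0$ is large enough for all the asymptotic estimates below. Constants $C$ do not depend on $i$ or $i_0$.

Let $E=\bigoplus_{i\ge i_0}E_i$, where $E_i$ has the orthonormal basis $e_i,g_{i,1},\dots,g_{i,K_i}$. Let $\Pi_i$ be the projection onto $E_i$. Using (4) with $b=b_i$, put $u_{i,0}=e_i$ and, for $1\le t\le K_i$,

$$u_{i,t}=\cos\varphi_t\,e_i+\sin\varphi_t\,e_{i+1}+K_i^{-2}g_{i,t},\qquad v_{i,t}=-\sin\varphi_t\,e_i+\cos\varphi_t\,e_{i+1}.$$

Fix $i$ and put $\omega_t(x)=K_i^2\langle x,g_{i,t}\rangle$. Let $\rho_ix$ be the projection of $x-\sum_t\omega_t(x)u_{i,t}$ onto $\operatorname{span}\{e_i,e_{i+1}\}$. With the vectors of Lemma 2.2, let $Y_{c,h}=\operatorname{span}\{a'_{c,t}:\lambda_c(t)\le h\}$. For $0\le h\le2b_i$, let $J_{c,h}x$ be the projection of $\sum_t\omega_t(x)a'_{c,t}$ onto $Y_{c,h}\ominus Y_{c,h-1}$. Define positive operators on $E$ by

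$$F_{i,*}=\mu_i\rho_i^*\rho_i,\qquad F_{i,c,h}=\mu_iJ_{c,h}^*J_{c,h}.$$

The first acts on $E_i\oplus\mathbb Re_{i+1}$ and the others act on $E_i$. By (11), the sum of their norms is at most $2^{-i+o(i)}$.

**Lemma 3.1** *(i) $F_{l,c,h}u_{i,t}=0$ unless $l=i$ and $h\le\lambda_c(t)$, and $F_{l,*}u_{i,t}=0$ unless $|l-i|=1$. The sum of $\langle Fu_{i,t},u_{i,t}\rangle$ over all these operators is at most $C\mu_{i-1}$.*

*(ii) For all $x\in E$,*

$$\mu_i\langle v_{i,t},x\rangle^2\le C\Big(\langle F_{i,*}x,x\rangle+\sum_c\sum_{h>\lambda_c(t)}\langle F_{i,c,h}x,x\rangle\Big).$$

**Proof** We have $\omega_{t'}(u_{i,t})=\delta_{tt'}$, and the functionals belonging to $l\ne i$ vanish at $u_{i,t}$. Together with the orthogonality of the spaces $Y_{c,h}\ominus Y_{c,h-1}$ for fixed $c$, this gives (i).

Since $\langle v_{i,t},u_{i,t'}\rangle=\sin(\varphi_{t'}-\varphi_t)$ and $a_{c,t}\perp Y_{c,\lambda_c(t)}$, Lemma 2.2 gives

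$$\langle v_{i,t},x\rangle=\langle v_{i,t},\rho_ix\rangle+\sum_c\Big\langle a_{c,t},\sum_{h>\lambda_c(t)}J_{c,h}x\Big\rangle .$$

The Cauchy–Schwarz inequality now gives (ii). ∎

**The three operators.** We call the indices $\nu=(i,*)$ and $\nu=(i,c,h)$ *cells of level $i$*. Let $c_i\in\{1,2\}$ have the parity of $i$, and put

$$S_i(c,h)=2^{\lfloor i/4\rfloor}(16N_i)^h\cdot\begin{cases}1,&c=c_i,\\ 2^{2\lfloor i^{0.8}\rfloor},&c\ne c_i.\end{cases}$$

Each cell has a colour $c(\nu)$ and a time constant $T_\nu$:

- for $\nu=(i,c,h)$, $c(\nu)=c$ and $T_\nu=S_i(c,h)$;
- for $\nu=(i,*)$, $c(\nu)=c_i$ and $T_\nu=2^{i/4+i^{0.8}}$.

Since

$$(16N_i)^{2b_i+1}=2^{O(i^{3/4}\log i)}=2^{o(i^{0.8})}, \tag{12}$$

all time constants of level $i$ are $2^{i/4+o(i)}$.

Let $D=3\Lambda^2\sum_l\mu_{l-1}N_l^{-1}\Pi_l$. The space $\mathcal H$ consists of the square-summable families $y=(x,(\xi_\nu))$ with $x,\xi_\nu\in E$. Reading colours modulo 3, define bounded positive operators on $\mathcal H$ by

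$$\langle B_jy,y\rangle=\langle Dx,x\rangle+\sum_{c(\nu)=j}\big\|T_\nu^{-1/2}\xi_\nu-F_\nu^{1/2}x\big\|^2+\sum_{c(\nu)+1=j}T_\nu^{-1}\|\xi_\nu\|^2 . \tag{13}$$

**The steps.** Sweep $k$ consists of the steps $n=3k+1,3k+2,3k+3$, and step $n$ has colour $n$ modulo 3. *Stage $i$* consists of the sweeps $3R\le k<6R$. Here and below $R=2^i$.

Divide the stage into $K_i$ equal *slots*. Divide each slot into *periods* of $P=3\cdot2^{\lfloor i/2\rfloor}$ sweeps, and each period into three equal parts. In slot $t$, cut part $c$ of each period into *runs* of $S_i(c,\lambda_c(t))$ sweeps. For large $i$ these divisions are exact and each part has an even number of runs.

In successive runs of part $c$, the colours $c$ and $c+1$ take turns having $\alpha_n=N_i$. All other steps have $\alpha_n=1$.

**The approximate orbit.** Long steps would amplify old coordinates, so we delete those coordinates. In stage $i$, call the levels $l\ge l_i:=\lfloor0.98i\rfloor$ *active*. Obtain $B_j^{(i)}$ and $D^{(i)}$ from $B_j$ and $D$ by retaining only the terms of active levels.

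Start stage $i_0$ at $(e_{i_0},0)$. In stage $i$ put

$$y_{n+1}=y_n-\alpha_nB_n^{(i)}y_n .$$

At the last step of the stage, also set to zero all coordinates of levels below $l_{i+1}$. Since

$$N_i\|B_j^{(i)}\|\le R^{-0.2}, \tag{14}$$

we have $\|y_n\|\le1$.

Let $x_n$ be the $E$-component of $y_n$. For a cell $\nu$ of level $l$ put $\Pi_\nu=\Pi_l+\Pi_{l+1}$. By (13), its coordinate can be written as $\xi_\nu=T_\nu^{1/2}F_\nu^{1/2}\zeta_\nu$, where $\zeta_\nu$ starts at zero and, while the cell is active,

$$\zeta_{\nu,n+1}=\begin{cases}\zeta_{\nu,n}+(\alpha_n/T_\nu)(\Pi_\nu x_n-\zeta_{\nu,n}),&n\equiv c(\nu),\\ (1-\alpha_n/T_\nu)\zeta_{\nu,n},&n\equiv c(\nu)+1,\\ \zeta_{\nu,n},&\text{otherwise}.\end{cases} \tag{15}$$

These updates are convex combinations, so $\|\zeta_{\nu,n}\|\le1$. Apart from the deletions,

$$x_{n+1}=x_n-\alpha_nD^{(i)}x_n-\alpha_n\sum_{\nu\text{ active},\ c(\nu)\equiv n}F_\nu(x_n-\zeta_{\nu,n}). \tag{16}$$

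Fix a period in slot $t$ of stage $i$ and an active cell $\nu$. Let $\eta_n\in[0,1]$ solve the scalar version of (15), with $\Pi_\nu x_n$ replaced by 1 and with $\eta=0$ at the beginning of the period. Summing over that period, put

$$w_\nu=\sum_{n\equiv c(\nu)}\alpha_n(1-\eta_n)\in[0,N_iP],\qquad\Phi=(N_i+2)PD^{(i)}+\sum_{\nu\text{ active}}w_\nu F_\nu .$$

The operator $\Phi$ is the same for all periods of a slot.

**Lemma 3.2** *Let $c=c(\nu)$ and $S=S_i(c,\lambda_c(t))$.*

*(i) If $T_\nu\le S$, then $w_\nu\le2P$.*

*(ii) If $16N_iS\le T_\nu\le P/40$, then $w_\nu\ge N_iP/20$.*

**Proof** On an interval of sweeps within the period, let

$$\Sigma_+=\sum_{n\equiv c}\alpha_n(1-\eta_n),\qquad\Sigma_-=\sum_{n\equiv c+1}\alpha_n\eta_n .$$

Telescoping gives $|\Sigma_+-\Sigma_-|\le T_\nu$. If one of these two colours has step 1 throughout an interval of $L$ sweeps, then $\Sigma_+\le L+T_\nu$. This applies to each run of part $c$ and to each of the other two parts as a whole. All these intervals have length at least $S$, which proves (i).

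In case (ii), $\eta$ varies by at most $4SN_i/T_\nu\le1/4$ over two consecutive runs of part $c$. On these two runs, $\Sigma_++\Sigma_-\ge3N_iS/4$. There are $P/(6S)$ disjoint pairs of runs, so $2w_\nu\ge N_iP/8-T_\nu\ge N_iP/10$. ∎

The next lemma shows that a period acts almost as $I-\Phi$, and that the deleted coordinates are very small. Put

$$l_i'=\lfloor0.99i\rfloor,\qquad W_i=\sum_l\Lambda^{\max\{l_i'-l,0\}}\Pi_l .$$

**Lemma 3.3** *Throughout stage $i$, $\|W_ix_n\|\le4\Lambda$ and $\|W_i\zeta_{\nu,n}\|\le4\Lambda$ for all active $\nu$. If a period starts at $x$ and ends, before any deletion, at $x'$, then*

$$\|W_i(x_n-x)\|\le R^{-0.47}\ \text{ during the period},\qquad\|W_i(x'-(I-\Phi)x)\|\le R^{-0.7}. \tag{17}$$

**Proof** Write $W=W_i$. Assume inductively that $\|Wx\|$ and all $\|W\zeta_\nu\|$ are at most $3\Lambda$ at the start of the stage. This is true for $i_0$.

Consider a period whose initial values satisfy $\|Wx\|\le3\Lambda$ and $\|W\zeta_\nu\|\le4\Lambda$. Each $F_\nu$ acts on two adjacent levels, so $\|WF_\nu W^{-1}\|\le\Lambda\|F_\nu\|$. Hence

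$$\|D^{(i)}\|+\sum_{\nu\text{ active}}\|WF_\nu W^{-1}\|\le R^{-0.98+o(1)}.$$

As long as the bounds $4\Lambda$ hold, each step of (16) moves $Wx_n$ by at most $R^{-0.98+o(1)}$. There are $3P=O(R^{1/2})$ steps. By induction and convexity in (15), the bounds persist through the period and the first estimate in (17) holds. We also have $\|\Phi\|,\|W\Phi W^{-1}\|\le R^{-0.47}$.

Solving (15), we get

$$\|W(\zeta_{\nu,n}-\eta_n\Pi_\nu x-\pi_n\zeta_\nu)\|\le R^{-0.47}.$$

Here $\pi_n$ is the product of the factors $1-\alpha_m/T_\nu$ over the preceding steps of the period with colours $c(\nu)$ and $c(\nu)+1$. By telescoping, $\sum_{n\equiv c(\nu)}\alpha_n\pi_n\le T_\nu$. Summing (16) therefore gives

$$\|W(x'-(I-\Phi)x)\|\le R^{-0.95+o(1)}+C\sum_{\nu\text{ active}}T_\nu\|F_\nu\|\le R^{-0.735+o(1)}.$$

This proves (17).

Next put $v=Wx$. Every term of $\Phi$ commutes with $W$, except for the $F_{l,*}$ with $l<l_i'$. For these, $T_{l,*}\le2^{\lfloor i/4\rfloor}$, so $w_{l,*}\le2P$ by Lemma 3.2. With $a=\rho_l\Pi_lv$ and $a'=\rho_l\Pi_{l+1}v$, we have

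$$\langle WF_{l,*}W^{-1}v,v\rangle=\mu_l\big(\|a\|^2+\|a'\|^2+(\Lambda+\Lambda^{-1})\langle a,a'\rangle\big)\ge-\Lambda^2\mu_l\|\Pi_{l+1}v\|^2 .$$

On an active block $E_l$ with $l\le l_i'$, the term $(N_i+2)PD^{(i)}$ is at least $3\Lambda^2P\mu_{l-1}$. Thus, with $\kappa=R^{-0.495}$,

$$\langle W\Phi W^{-1}v,v\rangle\ge P\sum_{l\le l_i'}\mu_{l-1}\|\Pi_lv\|^2\ge\kappa(\|v\|^2-1).$$

Combining this with (17), we obtain $\|Wx'\|^2\le\|v\|^2-2\kappa(\|v\|^2-1)+CR^{-0.7}$, and hence

$$\|Wx'\|^2-2\le(1-2\kappa)(\|Wx\|^2-2).$$

The argument therefore applies to every period of the stage.

There are at least $R^{1/2}$ periods, so $\|Wx_n\|\le2$ throughout the last one. For cells of level at most $i$, this period multiplies the initial value in (15) by at most $e^{-P/T_\nu}=o(1)$. These cells end with $\|W\zeta_\nu\|\le3$. For higher levels, $\|W\zeta_\nu\|=\|\zeta_\nu\|\le1$. Since $W_{i+1}\le\Lambda W_i$, the induction is complete. ∎

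**Lemma 3.4** *The sequence $\{y_n\}$ satisfies (5) for the full operators (13). Moreover, $\|y_n\|\ge1/2$ and $y_n\rightharpoonup0$.*

**Proof** In stage $i$, the error $\varepsilon_n=y_{n+1}-y_n+\alpha_nB_ny_n$ has two sources. One is the omitted cell $(l_i-1,*)$, which acts on $y_n$ only through $\langle x_n,e_{l_i}\rangle$. The other is the deletion of level $l_i$.

By Lemma 3.3, the components of $x_n$ and $\zeta_{\nu,n}$ involved are at most $C\Lambda^{-0.01i}=CR^{-20}$. Hence $\|\varepsilon_n\|\le R^{-19}$. Furthermore, $\varepsilon_n$ has only coordinates of levels at most $l_i<l_{i+2}$. It is therefore orthogonal to all $y_m$ from stage $i+2$ onward. This proves the last two conditions in (5).

Now consider slot $t$ of stage $i$. It has $m=3R/(K_iP)$ periods. Put $\Psi=m\Phi$. By Lemma 3.1(i) and the choice of the time constants, every cell with $F_\nu u_{i,t}\ne0$ satisfies Lemma 3.2(i). For the cells $(i\pm1,*)$ this uses $c_{i\pm1}\ne c_i$. Including the contribution of $D$, we get

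$$\langle\Psi u_{i,t},u_{i,t}\rangle\le CmP\mu_{i-1}\le\frac C{K_iK_{i-1}}. \tag{18}$$

By (12), every cell appearing in Lemma 3.1(ii) satisfies Lemma 3.2(ii). Since $\mu_iN_imP=3$, it follows that $\langle v_{i,t},z\rangle^2\le C\langle\Psi z,z\rangle$ for all $z$.

We apply Lemma 2.1 with $u=u_{i,t}$ and $d=-\pi v_{i,t}/(2K_i)$, noting that $\|u_{i,t-1}-u_{i,t}-d\|\le CK_i^{-2}$. Let $\delta$ be the distance from $x_n$ to $u_{i,t-1}$ at the start of the slot. Let $\delta'$ be its distance to $u_{i,t}$ at the end, before any deletion. By (17),

$$\delta'\le\Big((\delta+CK_i^{-2})^2+\frac C{K_iK_{i-1}}\Big)^{1/2}+mR^{-0.7}.$$

Passing to the next stage adds at most $K_i^{-2}+R^{-19}$. The initial distance is zero. By induction, all these distances are at most

$$C\sum_{i\ge i_0}\big(K_i^{-1}+2^{-0.2i}\big)+C\Big(\sum_{i\ge i_0}K_{i-1}^{-1}\Big)^{1/2},$$

which is below $1/4$ for large $i_0$, by (11).

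The second inequality of Lemma 2.1, with (17) and (18), now gives $\|x_n-u_{i,t}\|\le1/2$ throughout the slot. Thus $\|(\Pi_i+\Pi_{i+1})x_n\|\ge1/2$, and

$$\beta_n\ge\langle Dx_n,x_n\rangle\ge R^{-1-o(1)}\ge n^{-2}.$$

By (14) and $B_j^{(i)}\le B_j$, we also have $\|y_n-y_{n+1}\|^2\le2R^{-0.2}\beta_n+2R^{-38}\le\beta_n/4$.

Finally, $\{y_n\}$ is bounded and each of its coordinates is eventually zero, so $y_n\rightharpoonup0$. ∎

### 3.3 Necessity

**Theorem 3.2** *Let $\{M_k\}$ be positive and non-decreasing, with $\sum_{k\ge1}1/(k\sqrt{M_k})<\infty$. Then there are three bounded operators $A_1,A_2,A_3$ between separable Hilbert spaces and a point $x^0$ with the following properties. Apply the cyclic scheme with full steps to the equations $A_jx=0$. Then every step of the $k$th sweep is at most $M_k$, and*

$$x^k\rightharpoonup0,\qquad\|x^k\|\ge\tfrac12\quad\text{for all }k.$$

**Proof** Carry out the construction for the sequence $M_k/M_0$. By Lemmas 3.4 and 2.3, $X_n=(y_n,z_n)$ is an exact cyclic orbit with full steps $\alpha_n$. It converges weakly to zero, and $\|X_n\|\ge1/2$.

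Renumber the sweeps from zero. Those of a stage $i>i_0$ then have indices $k\ge3\cdot2^i-3\cdot2^{i_0}\ge2^i$. By (11), there is a number $L$ such that every step of the $k$th sweep is at most $LM_k$, for all $k\ge0$. Multiplying the three operators by $\sqrt L$ leaves the orbit unchanged and divides its steps by $L$. ∎

**Remarks**

1. The example is an instance of the problem in [1], with $r=1$, $U_1=I$ and $V_j=0$. Thus the factor $1-t_k$ in $x^{k+1}=(1-t_k)x^{k,s}$ cannot be omitted for linear equations, even when the extrapolation factors $\|A_j\|^2\bar\alpha_j$ along the orbit are $O((\log k)^{2+\varepsilon})$.

2. Theorem 3.1 restricts only the running means of the steps, whereas Theorem 3.2 bounds every step. So (3) is the exact condition for both kinds of restriction.

## 4 An application to the truncated projective Landweber–Kaczmarz method

For a consistent linear system $A_jx=f_j$, $j=1,\dots,q$, let the $k$th sweep apply successively, for $j=1,\dots,q$, the maps

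$$x\mapsto x-\min\Big\{M_k,\frac{\|A_jx-f_j\|^2}{\|A_j^*(A_jx-f_j)\|^2}\Big\}A_j^*(A_jx-f_j). \tag{19}$$

Equations already satisfied are skipped. The method requires no knowledge of $\|A_j\|$.

**Corollary 4.1** *Fix $q\ge3$ and a positive non-decreasing sequence $\{M_k\}$. Method (19) converges strongly for every consistent system of $q$ bounded linear equations in Hilbert spaces and every starting point if and only if (3) holds. In that case its limit is the solution nearest to $x^0$.*

**Proof** The steps are at least $\min\{M_0,\min_j\|A_j\|^{-2}\}$, so Theorem 3.1 gives sufficiency. All increments are orthogonal to $\bigcap_j\ker A_j$, which identifies the limit.

If (3) fails, the truncation changes no step of the orbit in Theorem 3.2. For $q>3$, add one orthogonal coordinate, initially zero, and let each further equation require it to vanish. ∎

For example, the truncation levels $(\log k)^2$ and $(\log k)^2(\log\log k)^2$, for large $k$, guarantee strong convergence. For $q\ge3$, the level $(\log k)^2(\log\log k)^{2+\varepsilon}$ does not guarantee it for any $\varepsilon>0$.

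## 5 Conclusion

For three or more linear equations, a non-decreasing bound on the extrapolated steps guarantees strong convergence without a steepest-descent term exactly when (3) holds. The sufficiency extends to all the block schemes (8) and to convex sets symmetric about the images of a solution. For two equations Theorem 3.1 still applies, but our construction uses three operators, and we do not know whether (3) is necessary.

## References

[1] Anh N.T.Q., *Several iterative schemes for the split feasibility with multiple output sets and applications*, East-West J. Math., 27(1) (2026), 1–22.

[2] Baillon J.B., Bruck R.E. and Reich S., *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math., 4 (1978), 1–9. (Symmetry, as assumed in Theorem 3.1, is used there to obtain strong convergence of averaged iterations.)

[3] Cegielski A., *Landweber-type operator and its properties*, Contemp. Math., 658 (2016), 139–148.

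[4] Cegielski A., Reich S. and Zalas R., *Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators*, Optimization, 69(3) (2020), 605–636.

[5] De Cezaro A., Haltmeier M., Leitão A. and Scherzer O., *On steepest-descent-Kaczmarz methods for regularizing systems of nonlinear ill-posed equations*, Appl. Math. Comput., 202 (2008), 596–607.

[6] Haltmeier M., Leitão A. and Scherzer O., *Kaczmarz methods for regularizing nonlinear ill-posed equations I: Convergence analysis*, Inverse Probl. Imaging, 1 (2007), 289–298.

[7] Hanke M., Neubauer A. and Scherzer O., *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 72 (1995), 21–37.

[8] Hundal H.S., *An alternating projection that does not converge in norm*, Nonlinear Anal., 57 (2004), 35–61.

[9] Kopecká E. and Müller V., *A product of three projections*, Studia Math., 223 (2014), 175–186.

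[10] Kopecká E. and Paszkiewicz A., *Strange products of projections*, Israel J. Math., 219 (2017), 271–286.

[11] Leitão A. and Svaiter B.F., *On projective Landweber–Kaczmarz methods for solving systems of nonlinear ill-posed equations*, Inverse Problems, 32 (2016), 025004; arXiv:2011.05870.

[12] Livshitz E.D. and Temlyakov V.N., *On the convergence of a weak greedy algorithm*, Proc. Steklov Inst. Math., 232 (2001), 229–239.

[13] López G., Martín-Márquez V., Wang F. and Xu H.K., *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems, 28 (2012), 085004.

[14] Sebestyén Z., *Restrictions of positive operators*, Acta Sci. Math. (Szeged), 46 (1983), 299–301.

[15] Temlyakov V.N., *Weak greedy algorithms*, Adv. Comput. Math., 12 (2000), 213–227.
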